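\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newenvironment{Remark}{\refstepcounter{Theorem}\par\medskip\noindent
\textit{Remark \theTheorem.}}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}[1][Proof]{\par\textit{#1.}}{\hfill$\Box$\par\medskip}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathcal Z}

\begin{document}

\begin{center}\Large\bf
The remote past of the nonexplosive solution\\
of explosive autoregressions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}\bigskip

\centerline{\it Abstract}\bigskip

We study the remote past of the stationary solution of a purely explosive
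autoregression with coefficients $\theta_1,\ldots,\theta_d$ and i.i.d.\
innovations having a moment of some positive order. It is trivial whenever the
innovations are not discrete. For discrete innovations of finite entropy $H$ and
roots outside an explicit countable set, it is trivial if $H>\log|\theta_d|$ and
determines the whole process otherwise. For finite entropy and arbitrary explosive
roots we compute the information carried by the initial value and, barring ties in
an entropy criterion, identify the factor of the characteristic polynomial which
is never forgotten.

\section{\large Introduction}

Let $(Z_n)_{n\in\ZZ}$ be i.i.d.\ nonconstant real random variables with
$E|Z_1|^s<\infty$ for some $s\in(0,1]$, and let the autoregression
\begin{equation}\label{Eq:AR}
Y_n=\theta_1Y_{n-1}+\cdots+\theta_dY_{n-d}+Z_n\,,\quad n\in\ZZ\,,
\end{equation}
be purely explosive, that is, let all roots of
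$p(z)=z^d-\theta_1z^{d-1}-\cdots-\theta_d$ have modulus greater than one. With
$U_n=(Y_n,\ldots,Y_{n-d+1})^T$, $W_n=Z_ne_1$ and the companion matrix $B$ with first
row $(\theta_1,\ldots,\theta_d)$, the equation reads $U_n=BU_{n-1}+W_n$. H\"ausler and
Luschgy \cite{HL} prove ergodicity and central limit theorems for its only
stationary solution
\begin{equation}\label{Eq:U}
U_n=-\sum_{k=1}^\infty B^{-k}W_{n+k}\,.
\end{equation}
This solution avoids explosion because its initial value $U_0$ anticipates the
innovations. We ask how much $U_0$ knows about them and whether it is ever forgotten.

All $\sigma$-fields are understood modulo null sets. Put
\[
\Z_n=\sigma(Z_k:k\le n)\,,\quad
\F_n=\sigma(Y_k:k\le n)=\Z_n\vee\sigma(U_n)\,,\quad
\T=\bigcap_{n\in\ZZ}\F_n\,.
\]
The $\sigma$-field $\T$ is the \textit{remote past}. By the Markov property and
reverse martingale convergence, $\T$ is trivial if and only if
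$E(g(U_n)|U_0)\to Eg(U_0)$ in $L^1$ for every bounded Borel function $g$. At the other
extreme, the process is \textit{deterministic} if $\T=\sigma(Y_k:k\in\ZZ)$.
Kolmogorov's zero-one law does not apply, since each $\F_n$ involves all the
innovations.

\begin{Remark}\label{Remark:signs}
Let $d=1$, $\theta=\theta_1>1$ and $P(Z_1=\pm1)=1/2$, so that $Y_0$ is distributed as a
Bernoulli convolution. For $\theta\ge2$ the innovations can be read off from $Y_0$ as
digits, and the process is deterministic. The case $\theta=2$ is the classical example
of a process with one trivial and one nontrivial tail; see \cite{Bradley},
Section~2.5. For $1<\theta<2$ our results show that $\T$ is trivial whenever $\theta$ is
rational or transcendental, but not when $\theta$ is the golden ratio.
\end{Remark}

The answers are expressed by entropies. We write $H$ for Shannon entropy and $I$ for
mutual information. A random variable is \textit{discrete} if its law is carried by a
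countable set; otherwise its entropy is $\infty$. A \textit{divisor} is a monic real
polynomial $q$ dividing $p$, including $q=1$. If $H(Z_1)<\infty$, set
\begin{equation}\label{Eq:h}
H_n(q)=H\Big(\sum_{j=0}^{n-1}Z_jz^j\bmod q\Big)\,,\quad
h(q)=\lim_{n\to\infty}\frac{H_n(q)}n\,,\quad
\Delta(q)=h(q)-\log|q(0)|\,.
\end{equation}
The limit exists by subadditivity, and $\Delta(1)=0$. Thus $\Delta(q)$ is the excess of
the entropy produced modulo $q$ over the rate of expansion belonging to $q$. We prove
that, for finite entropy,
\begin{equation}\label{Eq:information}
I(Z_1,\ldots,Z_n;\F_0)=n\Big(\log|\theta_d|+\min_q\Delta(q)\Big)\,,\quad n\ge1\,.
\end{equation}
If the minimum is attained at only one divisor $q$, then $\T\vee\Z_n$ is exactly the
past at time $n$ of the stationary autoregression with characteristic polynomial $q$
and the same innovations. In that case $\T$ is trivial if and only if $q=1$. If the
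roots of $p$ avoid a countable set depending on the values of $Z_1$, the process is
deterministic for $H(Z_1)\le\log|\theta_d|$ and has a trivial remote past for
$\log|\theta_d|<H(Z_1)<\infty$. If $Z_1$ is not discrete, $\T$ is always trivial, however
singular the law of $Z_1$ may be.

The usual route to the triviality of both tails of an autoregression is strong
mixing, which is obtained under absolute continuity assumptions on the innovations,
see e.g.\ \cite{AP}, \cite{Mokkadem}, and can fail without them \cite{Andrews}. For
nonlinear prediction of non-Gaussian linear processes see e.g.\ \cite{Kanter},
\cite{Rosenblatt}. We know of no earlier entropy criterion for the triviality of $\T$.

Formula \eqref{Eq:information} is closely related to dimension theory. The rate $h(q)$
goes back to Garsia \cite{Garsia}. For $d=1$ and finitely many values, $I(Z_1;\F_0)$ is
the projection entropy of Feng and Hu \cite{FH}, which equals $\log|\theta_1|$ times the
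dimension of the law of $Y_0$. In this case \eqref{Eq:information} is the entropy form of
the exact overlaps conjecture for homogeneous self-similar measures. It was proved by
Hochman \cite{Hochman} for algebraic data, by Varj\'u \cite{Varju} for Bernoulli
convolutions with transcendental parameter, and in further cases in \cite{Rapaport},
\cite{RV}; for diagonal matrices see \cite{RR}. That subject is moving quickly, see
e.g.\ \cite{KK2}, \cite{Algebraic}, and we claim no priority for the dimension formula.
We need it for every expanding matrix, together with a probabilistic description of
the minimizer, and therefore prove it from the beginning. The proof uses space-time
harmonic functions of time-dependent random walks, as in \cite{CW}. The use of
repeated self-convolutions is in the spirit of \cite{KV}, \cite{Hochman}, and that of
summing contributions over scales is in the spirit of \cite{BV}, \cite{KK1}.

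In Section~\ref{Section:Features} we attach an invariant subspace to the explosive
random walk and show that, given the past innovations, the remote past locates $U_0$
modulo this subspace. In Section~\ref{Section:Information} we prove
\eqref{Eq:information} and find that the subspace corresponds to a minimizer of $\Delta$.
Section~\ref{Section:Past} contains the main result, Theorem~\ref{Theorem:past}, its
consequences, and the extension to autoregressions which also have stable roots.

\section{\large Features of the explosive random walk}\label{Section:Features}

We shall have to pass to quotients and to delete innovations. For this reason, up to
the end of the proof of Theorem~\ref{Theorem:information} we work with a general
\textit{pair} $(B,W)$. It consists of a real $d\times d$-matrix $B$ whose eigenvalues have
modulus greater than one and an i.i.d.\ sequence $(W_n)_{n\in\ZZ}$ in $\RR^d$ with
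$E\|W_1\|^s<\infty$. Define $U_n$ by \eqref{Eq:U}, let $\Z_n=\sigma(W_k:k\le n)$,
$\F_n=\Z_n\vee\sigma(U_n)$ and $\T=\bigcap_n\F_n$, and put
\begin{equation}\label{Eq:T}
T_n=\sum_{j=0}^{n-1}B^jW_{-j}=U_0-B^nU_{-n}\,,\qquad\kappa=I(W_1;U_0)=I(W_1;\F_0)\,.
\end{equation}
For a $B$-invariant subspace $V$ let $\pi_V$ be the orthogonal projection onto $V^\perp$.
The \textit{quotient pair} $(\pi_VB|_{V^\perp},\pi_VW)$ has the state $\pi_VU_n$ and the walk
$\pi_VT_n$. Set
\[
\ell(V)=\log|\det(B|_V)|\,,\quad\kappa_V=I(\pi_VW_1;\pi_VU_0)\,,\quad
h_V=\lim_{n\to\infty}\frac{H(\pi_VT_n)}n\in[0,\infty]\,,
\]
with $\ell(\{0\})=0$. We use the standard properties of information, including its
continuity along increasing $\sigma$-fields and its lower semicontinuity under weak
convergence; see e.g.\ \cite{Pinsker}.

Let $[x]$ be the coordinatewise integer part of $x$. The letter $C$ denotes constants
which do not depend on the time indices $k,m,n$. Two elementary facts will be used
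without comment. First, $H(\xi'|\xi)\le\log r$ if $\xi'$ has at most $r$ possible values
once $\xi$ is known. Hence bounded perturbations and nonrandom translations of $X$
change an entropy containing $[X]$, on either side of the bar, by at most $C$. Second,
$H([X])$ is bounded in terms of $E\|X\|^s$, so that $H([U_0])\le C$ and
$H([B^{-n}T_n])\le C$.

\begin{Lemma}\label{Lemma:kappa}
We have $I(W_1,\ldots,W_n;U_0)=n\kappa$ and $H([T_n])/n\to\kappa$. Moreover,
$\kappa\le\ell(V)+h_V$ for every invariant subspace $V$; in particular,
$\kappa\le\log|\det B|$.
\end{Lemma}

\begin{Proof}
Given $W_1,\ldots,W_{k-1}$, the vectors $U_0$ and $U_{k-1}$ determine each other, and
$(W_k,U_{k-1})$ is independent of the condition. The chain rule gives the first assertion.

By \eqref{Eq:T} and stationarity, $|H([T_n])-H([B^nU_0])|\le C$. Since $B^nU_0-U_n$ is a
function of $W_1,\ldots,W_n$,
\[
n\kappa\ge I(W_1,\ldots,W_n;[B^nU_0])\ge H([B^nU_0])-C\,.
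\]
Conversely, with $\iota_m=\inf_yI(W_1;[B^mU_0+y])$ the chain rule yields
\[
H([B^nU_0])\ge\sum_{k=1}^nI(W_k;[B^nU_0]\,|\,W_1,\ldots,W_{k-1})\ge\sum_{m=1}^n\iota_m\,.
\]
For any sequence $(y_m)$ we have $B^{-m}([B^mU_0+y_m]-y_m)\to U_0$, so
$\liminf_m\iota_m\ge\kappa$ by lower semicontinuity. This proves the second assertion.

Finally, given $[B^{-n}T_n]$ and $\pi_VT_n$, the vector $T_n$ lies in a translate of $B^nD$,
where $D$ is a fixed ball in $V$. As $\sup_n\|B^{-n}\|<\infty$, a comparison of volumes in
$V$ shows that this set meets at most $Ce^{n\ell(V)}$ unit cubes of the integer grid. Hence
$H([T_n])\le H(\pi_VT_n)+n\ell(V)+C$.
\end{Proof}

A sequence $u=(u_n)_{n\ge0}$ of real functions on $\RR^d$ is called \textit{harmonic} if the
$u_n$ are uniformly bounded, have a common Lipschitz constant and satisfy
\begin{equation}\label{Eq:harmonic}
u_n(x)=Eu_{n+1}(x+B^nW_1)\,,\quad x\in\RR^d,\ n\ge0\,.
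\end{equation}
Then $u_n(x+T_n)$ is a bounded martingale. The \textit{period space} of the pair is
\[
\Pi=\{t\in\RR^d:u_n(\cdot+t)=u_n\text{ for all harmonic }u\text{ and all }n\ge0\}\,.
\]

\begin{Lemma}\label{Lemma:periods}
{\rm(a)} $\Pi$ is a $B$-invariant linear subspace, and the quotient pair modulo $\Pi$ has
period space $\{0\}$.

\noindent{\rm(b)} If $X$ has a Lebesgue density and is independent of $(W_n)$, then for every
$t\in\Pi$ the total variation distance between the laws of $T_n+X$ and $T_n+X+t$ tends to zero.
\end{Lemma}

\begin{Proof}
(a) Clearly $\Pi$ is a closed subgroup. Let $u$ be harmonic and $t\in\Pi$. The sequence
$(u_{n+1}\circ B)_{n\ge0}$ is harmonic, so $Bt$ is a period of $u_1,u_2,\ldots$ and, by
\eqref{Eq:harmonic}, of $u_0$. The sequence given by $v_{n+1}=u_n\circ B^{-1}$ and
$v_0=Ev_1(\cdot+W_1)$ is harmonic too, so $B^{-1}t$ is a period of every $u_n$. Thus
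$B\Pi=\Pi$. The identity component $\Pi_0$ of $\Pi$ is a linear subspace, open in $\Pi$, with
$B\Pi_0=\Pi_0$. Since $B^{-n}t\to0$, we get $t\in\Pi_0$. Finally, harmonic sequences restrict
to harmonic sequences of the quotient pair, and these have no common period in
$\Pi^\perp$ other than $0$.

(b) Let $f$ be the difference of the densities of $X$ and $X+t$. The $L^1$-distance
$\delta_n$ of the two laws is nonincreasing, and $\delta_n=\int Ev_n(x+T_n)f(x)\,dx$ for some
Borel function $v_n$ with $|v_n|\le1$. Put $u_{k,n}(x)=Ev_n(x+T_n-T_k)$ for $k\le n$. Along a
diagonal subsequence, $u_{k,n}\to u_k$ weak$^*$ in $L^\infty$ for every $k$. The limits satisfy
\eqref{Eq:harmonic} almost everywhere, and $\lim_n\delta_n=\int u_0f$. Convolving all $u_k$
with the same Gaussian density gives a harmonic sequence. Letting its variance tend to
zero, we find $u_0(\cdot+t)=u_0$ almost everywhere, whence $\int u_0f=0$.
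\end{Proof}

The next lemma links the period space to the remote past.

\begin{Lemma}\label{Lemma:location}
The vector $\pi_\Pi U_0$ is measurable with respect to $\T\vee\Z_0$.
\end{Lemma}

\begin{Proof}
By the Lindel\"of property, countably many harmonic sequences suffice to define $\Pi$; let
$u$ range over such a family. By martingale convergence and equicontinuity, almost surely
\[
\Phi^u(x)=\lim_{n\to\infty}u_n(x+T_n)
\]
exists for all $u$ and $x$. These random Lipschitz functions are $\Z_0$-measurable. Let
$\Gamma\supset\Pi$ be the closed group of their common periods. We claim that $\Gamma=\Pi$
almost surely.

Changing finitely many $W_{-j}$ translates all $\Phi^u$ by the same vector and leaves $\Gamma$
unchanged. By Kolmogorov's zero-one law, $P(\Gamma\cap K\ne\emptyset)\in\{0,1\}$ for compact
$K$. If the value is one, repeated subdivision of $K$ gives a nonrandom $t\in K$ with
$t\in\Gamma$ almost surely. As $u_n(x+T_n)=E(\Phi^u(x)|T_n)$, this $t$ is a period of every
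$u_n$ and lies in $\Pi$. The complement of $\Pi$ is a countable union of compact sets, so the
claim follows.

By \eqref{Eq:T}, the translates
\[
\Psi^u(x)=\Phi^u(x-U_0)=\lim_{n\to\infty}u_n(x-B^nU_{-n})
\]
are $\T$-measurable. For compact $K$, the event that some $y\in K$ satisfies
$\Psi^u=\Phi^u(\cdot-y)$ for all $u$ therefore belongs to $\T\vee\Z_0$. By the claim it
coincides almost surely with $\{U_0\in K+\Pi\}$.
\end{Proof}

If there are no periods, typical values of $T_L$ are never at a prescribed small
distance from each other. What matters is that the exceptional probabilities can be
summed over all scales.

\begin{Lemma}\label{Lemma:goodsets}
Let $\Pi=\{0\}$ and let $K\subset\RR^d\setminus\{0\}$ be compact. There are numbers $a_n\ge0$
with $\sum_na_n<\infty$ and Borel sets $G_{n,L}$, $n\ge0$, $L\ge1$, such that
\begin{gather}
B^n(y-y')\notin K\quad\text{for all }y,y'\in G_{n,L}\,,\label{Eq:separation}\\
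P(T_L\notin G_{n,L})\le a_n+\cdots+a_{n+L-1}\,.\label{Eq:bad}
\end{gather}
\end{Lemma}

\begin{Proof}
Let $\|\cdot\|_*$ be the norm of $L^2(e^{-\|x\|}dx)$, in which translation by $t$ has operator
norm at most $e^{\|t\|/2}$. If the lemma holds for finitely many compact sets, it holds for
their union: intersect the sets and add the sequences. By compactness we may therefore
assume that there are a harmonic $u$, an index $k$ and $c>0$ with
\begin{equation}\label{Eq:notperiod}
\|u_k(\cdot+t)-u_k\|_*\ge c\quad\text{for all }t\in K\,.
\end{equation}
The functions $\Phi_n=u_n(\cdot+T_n-T_k)$, $n\ge k$, form a bounded martingale in this Hilbert
space with mean $u_k$. Hence $b_n=E\|\Phi_{n+1}-\Phi_n\|_*^2$ is summable. Fix $n\ge k$ and $L$,
write $T_{n+L}=T_n+B^nT_L'$, where $T_L'$ is a copy of $T_L$ independent of $W_0,\ldots,W_{1-n}$,
and put
\[
g_y=Eu_{n+L}(\cdot+T_n-T_k+B^ny)\,,\quad y\in\RR^d\,.
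\]
Then $g_{T_L'}-u_k=E(\Phi_{n+L}-\Phi_n|T_L')$, so that
\[
E\|g_{T_L'}-u_k\|_*^2\le b_n+\cdots+b_{n+L-1}\,.
\]
Let $\varepsilon=c/(1+\max_{t\in K}e^{\|t\|/2})$ and $G_{n,L}=\{y:\|g_y-u_k\|_*<\varepsilon\}$.
Markov's inequality gives \eqref{Eq:bad} with $a_n=b_n/\varepsilon^2$. If $y,y'\in G_{n,L}$ and
$t=B^n(y-y')\in K$, then $g_y=g_{y'}(\cdot+t)$, and the triangle inequality contradicts
\eqref{Eq:notperiod}. For $n<k$ take $G_{n,L}=\emptyset$ and $a_n=1$.
\end{Proof}

\section{\large The information in the initial value via harmonic sequences}
\label{Section:Information}

One of the upper bounds of Lemma~\ref{Lemma:kappa} is attained in each of the following
two situations.

\begin{Theorem}\label{Theorem:information}
Let $(B,W)$ be a pair.

\noindent{\rm(a)} If $\pi_VW_1$ is not discrete for any invariant subspace $V\ne\RR^d$, then
$\kappa=\log|\det B|$.

\noindent{\rm(b)} If $H(W_1)<\infty$, then $\kappa_\Pi=h_\Pi$ and
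\[
\kappa=\ell(\Pi)+h_\Pi=\min_V\,(\ell(V)+h_V)\,,
\]
the minimum being taken over all invariant subspaces.
\end{Theorem}

The proof rests on two lemmas. The first says that the walk fills out the directions
of $\Pi$, the second that in the remaining directions no entropy is hidden at small scales.

\begin{Lemma}\label{Lemma:filling}
Every pair satisfies $\kappa\ge\ell(\Pi)+\kappa_\Pi$.
\end{Lemma}

\begin{Proof}
Write $\pi=\pi_\Pi$, fix $k\ge1$, and for a random vector $X$ put
\[
J_k(X)=H\big([B^kX]\,\big|\,[X],[\pi B^kX]\big)\,.
\]
Given $[X]$, the variable $[B^kX]$ has at most $r_k<\infty$ possible values. If
$P(X\ne X')=\delta$, conditioning on the indicator of $\{X\ne X'\}$ shows that
$|J_k(X)-J_k(X')|\le\eta(\delta)+\delta\log r_k$, where $\eta$ is the binary entropy function.
So $J_k$ is uniformly continuous with respect to the total variation distance of laws.

Let $R$ and $R'$ be uniform on unit cubes of $\RR^d$ and of $\Pi$, respectively, independent
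of each other and of $(W_n)$. Put $X_n=T_n+B^{-k}R$ and $X_n'=X_n+R'$. Then
$|J_k(X_n)-J_k(T_n)|\le C$. By Lemma~\ref{Lemma:periods}~(b) and dominated convergence,
$J_k(X_n)-J_k(X_n')\to0$ as $n\to\infty$. Given $X_n$, the vector $\pi B^kX_n'$ is known,
$[X_n']$ has boundedly many values, and $B^kX_n'$ is uniform on a subset of volume
$e^{k\ell(\Pi)}$ of a coset of $\Pi$. Thus $J_k(X_n')\ge k\ell(\Pi)-C$, and we obtain
\begin{equation}\label{Eq:J}
J_k(T_n)\ge k\ell(\Pi)-C\quad\text{for all }n\ge n(k)\,.
\end{equation}

Now write $T_{n+k}=T_k+B^kT_n'$ with a copy $T_n'$ of $T_n$ independent of $T_k$. Since
$H([T_n']\,|\,[T_{n+k}])\le H([B^{-k}T_k])+C\le C$, the chain rule gives
\[
H([T_{n+k}])\ge H([T_n'])+H\big([\pi T_{n+k}]\,\big|\,[T_n']\big)
+H\big([T_{n+k}]\,\big|\,[T_n'],[\pi T_{n+k}]\big)-C\,.
\]
Conditioning further on $T_n'$ shows that the second term is at least $H([\pi T_k])-C$.
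Conditioning further on $T_k$ shows that the third is at least $J_k(T_n')-C$. By \eqref{Eq:J},
\[
H([T_{n+k}])-H([T_n])\ge H([\pi T_k])+k\ell(\Pi)-C\,,\quad n\ge n(k)\,.
\]
By Lemma~\ref{Lemma:kappa} the right-hand side is therefore at most $k\kappa$. Divide by $k$,
let $k\to\infty$, and apply Lemma~\ref{Lemma:kappa} to the quotient pair.
\end{Proof}

\begin{Lemma}\label{Lemma:coding}
Let $\Pi=\{0\}$. Then $W_1$ is discrete. If moreover $H(W_1)<\infty$, then $\kappa=h_{\{0\}}$.
\end{Lemma}

\begin{Proof}
Apply Lemma~\ref{Lemma:goodsets} with $K=\{1\le\|t\|\le\|B\|\}$ and $L=1$, where $\|B\|$ is the
operator norm. By the Borel--Cantelli lemma, $T_1=W_0$ lies almost surely in one of the sets
$\bigcap_{n\ge N}G_{n,1}$. Distinct points $y,y'$ of this set satisfy $\|B^N(y-y')\|\ge1$, for
otherwise $B^n(y-y')$ would enter $K$ at some $n>N$. So these sets are countable, and $W_1$
is discrete.

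Now let $H(W_1)<\infty$. In view of Lemma~\ref{Lemma:kappa} we have to show
$h_{\{0\}}\le\kappa$. Fix $M\ge2$ and apply Lemma~\ref{Lemma:goodsets} with
\[
K=\{t:\sqrt d/M\le\|t\|\le\sqrt d\,\|B\|\}\,.
\]
By colouring a fine grid periodically, choose a finite Borel colouring of $\RR^d$ in which
$x$ and $y$ have different colours whenever $x-y\in K$. Fix $L$ and $N$, write $G_n=G_{n,L}$
and $\beta_n=P(T_L\notin G_n)$, and let $X=(X_1,\ldots,X_M)$ consist of independent copies of
$T_L$. We show that $X$ can be recovered cheaply from coarse data and the sum
$\Sigma=X_1+\cdots+X_M$.

\smallskip
\textit{Step 1.} Let $D_n=0$ if at most one of the $X_i$ lies outside $G_n$. Otherwise let $D_n$
be the list of the colours of $B^nX_1,\ldots,B^nX_M$. By independence,
$P(D_n\ne0)\le M^2\beta_n^2$. Since $\eta(\delta)\le2\sqrt\delta$ and $\delta\le\sqrt\delta$ on $[0,1]$,
\begin{equation}\label{Eq:D}
H(D_n)\le C_M\beta_n\,,
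\end{equation}
where $C_M$ depends only on $M$ and $B$. Put
\[
\Xi=\big([B^NX_1],\ldots,[B^NX_M],\Sigma,(D_n)_{n>N}\big)\,.
\]

\textit{Step 2.} For a possible value $x$ of $X$ let $b(x)$ be the number of $n>N$ for which
exactly one $x_i$ lies outside $G_n$. Define
\[
A(x)=\big\{(\omega_n)_{n>N}:\omega_n=i\text{ whenever }i\text{ is the only index with }
x_i\notin G_n\big\}\,,
\]
a set of sequences in $\{1,\ldots,M\}$ whose uniform product measure is $M^{-b(x)}$. We claim
that $A(x)\cap A(x')=\emptyset$ if $x\ne x'$ yield the same value of $\Xi$.

Indeed, $\max_i\|B^N(x_i-x_i')\|<\sqrt d$. Let $n>N$ be the first index with
$\max_i\|B^n(x_i-x_i')\|\ge\sqrt d$, and let $i$ attain this maximum, which is at most
$\sqrt d\,\|B\|$. The differences sum to zero, so there is $j\ne i$ such that both
$B^n(x_i-x_i')$ and $B^n(x_j-x_j')$ lie in $K$. The colours of $B^nx_i$ and $B^nx_i'$ differ,
so the common value of $D_n$ is $0$. Hence each of $x,x'$ has at most one coordinate outside
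$G_n$. By \eqref{Eq:separation}, one of $x_i,x_i'$ and one of $x_j,x_j'$ lie outside $G_n$.
Therefore each of $x,x'$ has exactly one such coordinate, and the two indices differ. This
proves the claim.

It follows that $\sum_xM^{-b(x)}\le1$ on every level set of $\Xi$. Gibbs' inequality yields
\begin{equation}\label{Eq:Kraft}
H(X|\Xi)\le Eb(X)\log M\le M\log M\sum_{n>N}\beta_n\,.
\end{equation}

\textit{Step 3.} Let $\gamma_M$ be the entropy of a sum of $M$ independent copies of $W_1$. For
a finite set $F$, such a sum is determined by the frequencies of the points of $F$ and by
the summands outside $F$, so
\[
\gamma_M\le|F|\log(M+1)+MH(W_11_{\{W_1\notin F\}})\,.
\]
As $H(W_1)<\infty$, this shows $\gamma_M/M\to0$. Collecting the coefficients of each $B^j$ in
$\Sigma$, we get $H(\Sigma)\le L\gamma_M$. By \eqref{Eq:bad},
$\sum_{n>N}\beta_n\le L\sum_{n>N}a_n$. Inserting these bounds, \eqref{Eq:D} and \eqref{Eq:Kraft}
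into $MH(T_L)=H(\Xi)+H(X|\Xi)$ gives
\[
H(T_L)\le H([B^NT_L])+L\frac{\gamma_M}M+C_M'L\sum_{n>N}a_n\,.
\]
Here $C_M'$ and $(a_n)$ do not depend on $L$ or $N$, and $H([B^NT_L])-H([T_L])$ is bounded in
$L$ for fixed $N$. Divide by $L$ and let first $L$, then $N$, then $M$ tend to infinity.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{Theorem:information}]
If $\Pi=\RR^d$, then $\kappa_\Pi=h_\Pi=0$, and both assertions follow from
Lemmas~\ref{Lemma:kappa} and \ref{Lemma:filling}. Otherwise Lemma~\ref{Lemma:coding} applies to
the quotient pair modulo $\Pi$, by Lemma~\ref{Lemma:periods}~(a). It shows that $\pi_\Pi W_1$ is
discrete, which is excluded in (a). In (b) it gives $\kappa_\Pi=h_\Pi$. Hence
$\kappa\ge\ell(\Pi)+h_\Pi$ by Lemma~\ref{Lemma:filling}, and Lemma~\ref{Lemma:kappa} supplies the
upper bounds.
\end{Proof}

From now on $(B,W)$ is again the pair belonging to \eqref{Eq:AR}. The vectors
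$e_1,Be_1,\ldots,B^{d-1}e_1$ form a basis, so $f\mapsto f(B)e_1$ identifies $\RR[z]/(p)$ with
$\RR^d$ and multiplication by $z$ with $B$. The invariant subspaces are thus the finitely
many spaces $V_q=q(B)\RR^d$, where $q$ is a divisor, and $\RR^d/V_q\cong\RR[z]/(q)$. We write
$\pi_q=\pi_{V_q}$. Then $\ell(V_q)=\log|\theta_d|-\log|q(0)|$, $H(\pi_qT_n)=H_n(q)$, and
$\pi_qe_1\ne0$ for $q\ne1$. Theorem~\ref{Theorem:information} now takes the following form.

\begin{Corollary}\label{Corollary:information}
If $Z_1$ is not discrete, then $I(Z_1,\ldots,Z_n;\F_0)=n\log|\theta_d|$. If $H(Z_1)<\infty$, then
\eqref{Eq:information} holds, and $\Pi=V_q$ for a minimizer $q$ of $\Delta$.
\end{Corollary}

\section{\large The remote past of the stationary solution}\label{Section:Past}

For a divisor $q$ let $Y^q$ be the stationary autoregression with characteristic polynomial
$q$ and innovations $(Z_n)$, where $Y^1=Z$. Denote its past and its remote past by $\F_n^q$
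and $\T^q$. The state of $Y^q$ is $\pi_qU_n$ up to a linear isomorphism, so
\[
\F_n^q=\Z_n\vee\sigma(\pi_qU_n)\subset\F_n\,.
\]
The standing assumptions are those made in and before \eqref{Eq:AR}.

\begin{Theorem}\label{Theorem:past}
{\rm(a)} If $Z_1$ is not discrete, then $\T$ is trivial.

\noindent{\rm(b)} Let $H(Z_1)<\infty$ and let $\Delta$ have a unique minimizer $q$. Then
\[
\T\vee\Z_n=\F_n^q\quad\text{for all }n\,,\qquad\T=\T^q\,,\qquad
\lim_{n\to\infty}\frac1nI(Z_1,\ldots,Z_n;\T)=h(q)\,,
\]
and $\T$ is trivial if and only if $q=1$.

\noindent{\rm(c)} If $H(Z_1)<\infty$ and $\T$ is trivial, then
$H_n(q)-n\log|q(0)|\to\infty$ for every divisor $q\ne1$.
\end{Theorem}

For finite entropy, divergence to $+\infty$ of the sequences in (c) is thus necessary for a
trivial remote past, and by (b) divergence at a linear rate is sufficient.

Lemma~\ref{Lemma:location} bounds $\T$ from below. The matching upper bound is obtained by
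deleting a sparse set of innovations and applying Theorem~\ref{Theorem:information} to those
which remain.

\begin{Lemma}\label{Lemma:windows}
Let $N\ge1$. If $Z_1$ is not discrete, then $I(Z_1,\ldots,Z_N;\T)=0$. If $H(Z_1)<\infty$, then
\[
I(Z_1,\ldots,Z_N;\T)\le\max\{H_N(q):q\text{ minimizes }\Delta\}\,.
\]
\end{Lemma}

\begin{Proof}
Let $L>N$ be a prime so large that distinct roots of $p$ have distinct $L$-th powers. Then
$B^L$, like $B$, has one Jordan block for each eigenvalue. Since $B$ commutes with $B^L$, it is
a polynomial in $B^L$, and the two matrices have the same invariant subspaces. Put
\[
\zeta_i=(Z_{iL+1},\ldots,Z_{iL+N})\,,\qquad W_i'=\sum_{j=N+1}^LB^{L-j}W_{iL+j}\,,
\]
and let $\kappa'$ and $h_V'$ refer to the pair $(B^L,W')$. The sum
$S_m=\sum_{i=0}^{m-1}B^{(m-1-i)L}W_i'$ is distributed as the walk of this pair at time $m$, and
\begin{equation}\label{Eq:split}
U_{mL}-B^{mL}U_0=S_m+\sum_{i=0}^{m-1}B^{(m-i)L-N}\sum_{j=1}^NB^{N-j}W_{iL+j}\,.
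\end{equation}
Let $\zeta=(\zeta_0,\ldots,\zeta_{m-1})$. It is independent of $(S_m,U_{mL})$, and by
\eqref{Eq:split} the variables $\zeta$ and $U_0$ determine $S_m-U_{mL}$. Therefore
\[
I(Z_1,\ldots,Z_{mL};U_0\,|\,\zeta)\ge I([S_m];[S_m-U_{mL}])\ge H([S_m])-C\,.
\]
By the independence of the $\zeta_i$ and the shift invariance of $\T$,
\[
I(\zeta;U_0)=I(\zeta;\F_0)\ge\sum_{i=0}^{m-1}I(\zeta_i;\T)=mI(\zeta_0;\T)\,.
\]
The two left-hand sides add up to $mL\kappa$. Letting $m\to\infty$ and using
Lemma~\ref{Lemma:kappa}, we arrive at
\begin{equation}\label{Eq:loss}
I(Z_1,\ldots,Z_N;\T)\le L\kappa-\kappa'\,.
\end{equation}

Suppose that $Z_1$ is not discrete. For $q\ne1$ the vector $\pi_qW_0'$ is not discrete either,
because it is a sum of independent vectors one of which is $Z_L\pi_qe_1$.
Theorem~\ref{Theorem:information}~(a) gives $\kappa'=L\log|\theta_d|=L\kappa$.

Suppose that $H(Z_1)<\infty$. Applying $\pi_q$ to \eqref{Eq:split} gives
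$H_{mL}(q)\le H(\pi_qS_m)+mH_N(q)$, hence $h_{V_q}'\ge Lh(q)-H_N(q)$. By
Theorem~\ref{Theorem:information}~(b) for both pairs,
\[
L\kappa-\kappa'\le\max_q\big\{H_N(q)-L(\Delta(q)-\min\Delta)\big\}\,.
\]
There are finitely many divisors, so the assertion follows from \eqref{Eq:loss} as
$L\to\infty$ through the primes.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{Theorem:past}]
(a) By Lemma~\ref{Lemma:windows} and stationarity, $\T$ is independent of every finite set of
innovations. It is therefore independent of $\sigma(Z_k:k\in\ZZ)$, which contains it.

(b) Put $\G_n=\T\vee\Z_n$. By Corollary~\ref{Corollary:information} we have $\Pi=V_q$, so
$\F_0^q\subset\G_0$ by Lemma~\ref{Lemma:location}. Let $\tau=I(Z_1;\G_0)$. The chain rule,
independence and stationarity give
\[
I(Z_1,\ldots,Z_n;\T)=\sum_{k=0}^{n-1}I\big(Z_1;\T\vee\sigma(Z_j:-k<j\le0)\big)\,,
\]
and the summands increase to $\tau$. Hence $I(Z_1,\ldots,Z_n;\T)/n\to\tau$, and
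Lemma~\ref{Lemma:windows} shows $\tau\le h(q)$. On the other hand, by the chain rule,
Lemma~\ref{Lemma:kappa} and Theorem~\ref{Theorem:information}~(b),
\[
n\tau=I(Z_1,\ldots,Z_n;\G_0)\ge I(Z_1,\ldots,Z_n;\F_0^q)=n\kappa_\Pi=nh(q)\,.
\]
So $\tau=h(q)<\infty$, and $I(Z_1,\ldots,Z_n;\G_0\,|\,\F_0^q)=0$ for all $n$. This means that
$\G_0$ and $\sigma(Z_k:k\ge1)$ are conditionally independent given $\F_0^q$. Since
$\G_0\subset\F_0^q\vee\sigma(Z_k:k\ge1)$, it follows that $\G_0=\F_0^q$. By stationarity
$\G_n=\F_n^q$ for all $n$, and so $\T\subset\T^q\subset\T$.

For $q=1$, Kolmogorov's zero-one law shows that $\T=\T^1$ is trivial. For $q\ne1$, the vector
$\pi_qU_0$ is nonconstant and independent of $\Z_0$. Then $\T\vee\Z_0\ne\Z_0$, and $\T$ is not
trivial.

(c) Since $\T^q\subset\T$, we may replace $Y$ by $Y^q$ and assume $q=p$. By
Lemma~\ref{Lemma:location}, $\pi_\Pi U_0$ is $\Z_0$-measurable. Being independent of $\Z_0$, it is
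constant. Thus $\Pi=\RR^d$ and $\kappa=\log|p(0)|>0$. The vector $S=U_n-B^nU_0$ is a function
of $Z_1,\ldots,Z_n$ with entropy $H_n(p)$, and $U_n$ is a function of $S$ and $U_0$. For every
Borel function $g$ with finitely many values we obtain
\[
H_n(p)-n\kappa=H(S)-I(S;U_0)=H(S|U_0)\ge H(g(U_n)|\F_0)=H(g(U_0)|\F_{-n})\,.
\]
The first equality holds because $U_0=B^{-n}(U_n-S)$ depends on $Z_1,\ldots,Z_n$ only through
$S$. As $\T$ is trivial, the right-hand side tends to $H(g(U_0))$. This can be made
arbitrarily large, since $H([B^kU_0])/k\to\kappa>0$.
\end{Proof}

Outside a countable set of roots the remote past obeys a zero-one law.

\begin{Corollary}\label{Corollary:zeroone}
Let $H(Z_1)<\infty$ and let $\mathcal A$ be the set of atoms of $Z_1$. Assume that no root of $p$
is a zero of a nonzero polynomial with coefficients in $\mathcal A-\mathcal A$. Then
\[
H(Z_1|\F_0)=\big(H(Z_1)-\log|\theta_d|\big)^+\,.
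\]
The process is deterministic if $H(Z_1)\le\log|\theta_d|$, and $\T$ is trivial if
$H(Z_1)>\log|\theta_d|$.
\end{Corollary}

\begin{Proof}
For $q\ne1$ the residue in \eqref{Eq:h} determines $Z_0,\ldots,Z_{n-1}$, so $h(q)=H(Z_1)$. Also
$|q(0)|\le|\theta_d|$, with equality for $q=p$. The formula now follows from
\eqref{Eq:information}. If $H(Z_1|\F_0)=0$, then $\F_1=\F_0$, and by stationarity all $\F_n$
coincide. If $H(Z_1)>\log|\theta_d|$, then $q=1$ is the unique minimizer of $\Delta$.
\end{Proof}

For bounded integer innovations we obtain an exact criterion which also allows
polynomial relations among the powers of the roots.

\begin{Corollary}\label{Corollary:integer}
Let $Z_1$ take finitely many integer values, and assume that no root of $p$ is an algebraic
number with a conjugate of modulus one. Then $\T$ is trivial if and only if
$h(q)>\log|q(0)|$ for every divisor $q\ne1$.
\end{Corollary}

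\begin{Proof}
By Theorem~\ref{Theorem:past}~(b), (c) it suffices to show $H_n(q)\le nh(q)+C$. If $q$ has a
transcendental root, then $H_n(q)=nH(Z_1)$. Otherwise let $Q$ be a primitive integer polynomial
of least degree which is divisible by $q$. Integer polynomials are congruent modulo $q$ if and
only if they are congruent modulo $Q$. Multiplication by $z$ on $\RR[z]/(Q)$ is invertible and
has no eigenvalue of modulus one.

Write the random polynomial in \eqref{Eq:h} with $n+m$ terms as $f+z^ng$ with $\deg f<n$.
Suppose that two of its values $f_1+z^ng_1$ and $f_2+z^ng_2$ are congruent modulo $Q$, and let $t$
be the common residue of $g_1-g_2$ and $z^{-n}(f_2-f_1)$. The first representation bounds the
component of $t$ in the contracting subspace and the second bounds its component in the
expanding subspace, uniformly in $n$ and $m$. By Gauss' lemma,
\[
g_1-g_2-QF_+=z^{-n}(f_2-f_1)+QF_-
\]
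for some $F_+\in\ZZ[z]$ and $F_-\in z^{-1}\ZZ[z^{-1}]$. Comparing powers, both sides equal an integer
polynomial of degree less than $\deg Q$. So $t$ lies in a fixed bounded subset of a lattice.
Hence, given $f+z^ng$ modulo $Q$, the pair $(f,g)$ has boundedly many values modulo $Q$, and
$H_n(q)+H_m(q)\le H_{n+m}(q)+C$. Thus $H_n(q)-C$ is superadditive, which gives the required bound.
\end{Proof}

\begin{Remark}
Let $P(Z_1=\pm1)=1/2$. No rational or transcendental number in $(1,2)$ is a zero of a nonzero
polynomial with coefficients $0,\pm1$. For the golden ratio $\phi$ one has
$h(z-\phi)<\log\phi$; see \cite{Garsia}. This proves the assertions of
Remark~\ref{Remark:signs}. A proper factor can be remembered as well. For
$p(z)=(z-\phi)(z-6/5)$ we have $h(z-6/5)=h(p)=\log2>\log(6\phi/5)$, so $z-\phi$ is the unique
minimizer of $\Delta$. The remote past of this second order process is that of the first order
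process with coefficient $\phi$.
\end{Remark}

\begin{Remark}
The results extend to every stationary autoregression with such innovations whose
characteristic polynomial has no root of modulus one. Write $p=p_sp_e$, where the monic factors
contain the stable and the explosive roots. The stationary solutions belonging to $p$ and to
$p_e$ are one-sided linear filters of each other, so they generate the same $\sigma$-fields
$\F_n$. Corollary~\ref{Corollary:information}, Theorem~\ref{Theorem:past} and its corollaries
therefore hold with $p_e$ in place of $p$ and $|p_e(0)|$ in place of $|\theta_d|$.

They also describe the remote future. If $\theta_d\ne0$, then $(Y_{-n})$ is an autoregression with
innovations $-Z_{d-n}/\theta_d$ and the parameter
$\theta^*=(-\theta_{d-1},\ldots,-\theta_1,1)^T/\theta_d$ of \cite{HL}, whose roots are the reciprocals
of those of $p$. In particular, both one-sided tails are trivial as soon as $Z_1$ is not discrete.
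\end{Remark}

\begin{Remark}
In two cases our criteria do not decide whether $\T$ is trivial. The first is the critical case
in which all sequences in Theorem~\ref{Theorem:past}~(c) tend to infinity but one of them does so
sublinearly. It cannot occur under the assumptions of Corollary~\ref{Corollary:zeroone} or
\ref{Corollary:integer}.

The second is that of discrete innovations with infinite entropy, where the remote past need
not be trivial. Let $d=1$, $\theta_1=5$ and $Z_n=5^{-K_n}$ with i.i.d.\ positive integers $K_n$ of
infinite entropy. In $T_n=\sum_{j<n}5^{j-K_{-j}}$ the terms with negative exponent contribute at
most $n$, and there are at most $\binom{2n}n\le4^n$ possibilities for the frequencies of the
exponents $0,\ldots,n-1$. Hence $\kappa\le\log4<\log5$ by Lemma~\ref{Lemma:kappa}. Then $\Pi=\{0\}$ by
Lemma~\ref{Lemma:filling}, and $\T$ is not trivial by Lemma~\ref{Lemma:location}.
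\end{Remark}

\end{document}
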